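# FILTER SQP WITHOUT RESTORATION OR A PENALTY FUNCTION: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould, Loh, and Robinson [*SIAM J. Optim.*, 25 (2015), pp. 1885–1911] replaced the restoration phase of a filter method by a penalty mode, and left open whether a filter can do without both. We determine when it can. Call a point *safe* if its constraint violation alone makes it acceptable to the filter. Consider a deterministic method that moves a bounded distance between acceptable points and never deletes a filter entry. We prove that it can converge on all regular problems in $n\ge2$ variables only if, at all times, it has already evaluated a safe point. The usual filter update can destroy this property in one iteration.

Conversely, one stored safe point is enough. We give a line search SQP method that has no restoration phase and no penalty parameter, and whose iterates are all acceptable. If the iterates are bounded and the model Hessians are bounded and uniformly positive definite, it reaches or accumulates at a stationary point, without any constraint qualification. Under a constraint qualification on a compact set containing the iterates, it finds an $\varepsilon$-KKT point in $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, or in $O(\varepsilon^{-2})$ with a modified filter margin. It converges superlinearly if its stationary limit points satisfy strong second-order conditions. Finally, we show that the method of Gould, Loh, and Robinson without its penalty mode can fail on a strongly convex problem in one variable.

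**Key words.** filter, restoration, sequential quadratic programming, global convergence, worst-case complexity, nonlinear programming

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

This paper concerns filter methods for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives. Sequential quadratic programming (SQP) methods for (1.1) are usually globalized in one of three ways. Penalty methods reduce a weighted sum of the objective and the constraint violation, and must find a suitable weight. Funnel methods [12, 14, 15] need no weight, but confine the iterates by a shrinking bound on the violation. Filter methods [6, 7, 8, 20] need no weight either, and they let the violation grow whenever the objective improves enough.

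Filter methods have paid for this freedom with a restoration phase. When no acceptable step is found, a second algorithm sets the objective aside and reduces the violation until the filter is satisfied again. Recent solvers and analyses still rely on this device [18, 21].

Gould, Loh, and Robinson [10, 11] set out to remove it. Their subproblems are always feasible, but when the filter blocks the line search their method switches to an exact penalty function. In [11, section 5.3] they disabled this penalty mode, and the resulting method, modFiSQO, solved all but one of the problems in their comparison. They doubted that modFiSQO has a convergence theory, yet found no clear evidence that the penalty mode is needed in principle. The underlying question is whether a filter can guarantee convergence with neither restoration nor a penalty function behind it.

We answer this question in terms of *safe* points, which are points whose violation is so small that the filter accepts them whatever their objective value.

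1. **One stored safe point suffices** (sections 2–4). We give a filter SQP method that solves the same two convex subproblems at every iteration, has no penalty parameter, never deletes a filter entry, and has only acceptable iterates. When blocked, it returns to its last safe iterate. Under standard boundedness assumptions it is globally convergent (Theorem 3.5). A constraint qualification gives the iteration bound $O(\varepsilon^{-2})$, with an extra logarithm for the usual margin (Theorem 3.6). Strong second-order conditions and Lipschitz Hessians give quadratic convergence (Theorem 4.2). Unlike [11], we do not assume that the iterates converge.

2. **A safe point is necessary** (section 5.1). Let $n\ge2$, and suppose that no point evaluated so far on a regular problem is safe. Then there is a regular problem with the same evaluations on which no sequence of acceptable points, with steps below a given bound, approaches a stationary point. This holds however the later steps are computed. Theorem 5.4 states the resulting equivalence.

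3. **The penalty mode of [11] cannot simply be dropped** (section 5.2). For every length of its nonmonotone phase, and a natural choice of its first two model Hessians, modFiSQO fails from an interval of starting points on a strongly convex problem in one variable.

We next describe the closest earlier work. That filter entries can block progress was already observed by Fletcher and Leyffer [7], and a stalled line search is one trigger for restoration in [20]. Our necessity result identifies when no choice of bounded steps can get around the block. It is in the spirit of the example of Wächter and Biegler [19] for interior-point methods. Other filter methods described as having no restoration phase have been proposed, for example in [17]. We do not analyze them individually, but Corollary 5.5 applies to any that meet its hypotheses. We know of no earlier necessary and sufficient condition, and of no filter method proved to have all the properties in item 1.

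Several ingredients of our algorithm are borrowed. The relaxed subproblem is of the type introduced by Burke and Han [2]. The steering step, the margin based on it, and the accelerator follow [10, 11]. Returning to a stored point is the idea of the watchdog technique [3], and the pattern search filter of Audet and Dennis [1] keeps a least infeasible incumbent. A filter update that depends on the outcome of the step appears in [9]. The test for accepting short Newton steps adapts one in [13]. The order $\varepsilon^{-2}$ is the one known for line search SQP with a merit function on equality constrained problems [4]; see [5] for other bounds.

### 1.1. Notation and preliminaries

The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $[a]^-:=\max\{-a,0\}$ componentwise. We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $H(x,y)$ for the Hessian of $f-c^Ty$ with respect to $x$. A subscript $k$ denotes evaluation at $x_k$. A point $x$ is a KKT point if, for some $y$,

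$$F_{\rm KKT}(x,y):=\begin{pmatrix}g(x)-J(x)^Ty\\ \min\{c(x),y\}\end{pmatrix}=0 .$$

Fix $\delta>0$ and define

$$v(x):=\|[c(x)]^-\|_1,\qquad \ell^v(s;x):=\|[c(x)+J(x)s]^-\|_1,\qquad \Delta(x):=v(x)-\min_{\|s\|_\infty\le\delta}\ell^v(s;x).$$

The function $\Delta$ is continuous, and $0\le\Delta\le v$. We call $x$ an *infeasible stationary point* if $v(x)>0=\Delta(x)$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a feasible $x$ if $c(x)+J(x)d>0$ for some $d$, which may then be taken arbitrarily short.

A point is *degenerate* if it is an infeasible stationary point or a feasible point at which the MFCQ fails. It is *stationary* if it is degenerate or a KKT point. These are the outcomes allowed in [11, Theorem 3.1].

Problem (1.1) is *regular* if $v(x)\to\infty$ as $\|x\|\to\infty$ and, for every $x$, there is a $d$ such that

$$\nabla c_i(x)^Td>0\quad\text{whenever } c_i(x)\le0. \tag{1.2}$$

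A regular problem has no degenerate points.

**Definition 1.1** (filter). *A filter $\mathcal F$ is a finite nonempty set of corners $(\bar v,\bar f)\in(0,\infty)\times[-\infty,\infty)$. A point $x$ is* acceptable *to $\mathcal F$ if*

$$v(x)\le\bar v\quad\text{or}\quad f(x)\le\bar f\qquad\text{for every }(\bar v,\bar f)\in\mathcal F .$$

*The* threshold *$\tau(\mathcal F)$ is the smallest $\bar v$ among the corners. The point $x$ is* safe *if $v(x)\le\tau(\mathcal F)$, and* unsafe *otherwise.*

A corner is a filter entry with its margins already subtracted. A corner $(\bar v,-\infty)$ is an upper bound on the violation. Every safe point is acceptable. The unsafe acceptable points are what distinguishes a filter from a funnel.

## 2. A filter SQP method without restoration

Section 2.1 explains the idea of the method. Sections 2.2 and 2.3 define its steps and acceptance tests, and section 2.4 states it in full.

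### 2.1. Algorithm overview

An unsafe iterate is acceptable only because its objective value is low. Reducing the violation may raise the objective into the region forbidden by some corner, and then the line search is blocked. This cannot happen at a safe iterate, since every point with smaller violation is also safe.

We therefore make two changes to a standard filter line search. First, the threshold is lowered only by a step that itself arrives at a point satisfying the new threshold. The most recent safe iterate then stays safe. Second, if the line search stalls at an unsafe iterate, the method returns to that safe iterate. It also adds a corner, so that later unsafe iterates must have lower objective values than the point where it was blocked. No limit is placed on the number of consecutive unsafe iterates.

### 2.2. Search direction computation

At $x_k$ we solve a linear program for a steering step $s_k^s$ that minimizes $\ell^v(s;x_k)$ subject to $\|s\|_\infty\le\delta$. Let $w_k:=[c_k+J_ks_k^s]^-$, so that $\|w_k\|_1=v_k-\Delta_k$. Given $B_k\succ0$, the search direction $s_k$ solves

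$$\underset{s}{\text{minimize}}\ \ q_k(s):=g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to}\quad c_k+J_ks+w_k\ge0. \tag{2.1}$$

The steering step is feasible for (2.1). With $y_k$ a multiplier vector,

$$g_k+B_ks_k=J_k^Ty_k,\qquad \min\{c_k+J_ks_k+w_k,\ y_k\}=0. \tag{2.2}$$

Convexity of $\ell^v$ and (2.2) give, for $\alpha\in[0,1]$,

$$\ell^v(\alpha s_k;x_k)\le v_k-\alpha\Delta_k,\qquad g_k^Ts_k+s_k^TB_ks_k=-y_k^T(c_k+w_k)\le\|y_k\|_\infty v_k. \tag{2.3}$$

We measure criticality by

$$\chi_k:=\|s_k\|^2+v_k .$$

This is justified by the following consequence of (2.2):

$$\|F_{\rm KKT}(x_k,y_k)\|_\infty\le\max\{\|B_ks_k\|_\infty,\ \|J_ks_k\|_\infty+v_k\}. \tag{2.4}$$

For fast local convergence we also form an accelerator point. Let $\mathcal A$ be the active set of (2.1) at $s_k$, and let

$$K_k:=\begin{pmatrix}H(x_k,y_k)&-[J_k]_{\mathcal A}^T\\ [J_k]_{\mathcal A}&0\end{pmatrix}.$$

If $K_k$ is nonsingular, we solve

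$$K_k\begin{pmatrix}s_k^a\\ y_k^a\end{pmatrix}=-\begin{pmatrix}g_k\\ [c_k]_{\mathcal A}\end{pmatrix},\qquad K_k\begin{pmatrix}s_k^c\\ y_k^c\end{pmatrix}=-\begin{pmatrix}0\\ [c(x_k+s_k^a)]_{\mathcal A}\end{pmatrix} \tag{2.5}$$

and set $x_k^a:=x_k+s_k^a+s_k^c$. This is a Newton step followed by a second-order correction. The results of section 3 hold whether or not it is computed.

### 2.3. Step acceptance

Let $\mathcal F_k$ be the current filter and $\tau_k:=\tau(\mathcal F_k)$. When we call $x_k$ safe or unsafe, we refer to $\mathcal F_k$. Fix $\{\eta,\gamma,\gamma_v,\gamma_f\}\subset(0,1)$ and $\theta\in(0,1]$, and put

$$\bar v_k(\alpha):=v_k-\eta\alpha\Delta_k,\qquad \bar f_k:=f_k-\gamma v_k^{\theta}.$$

The usual margin has $\theta=1$. The type of step that we seek is decided by the switching condition

$$-g_k^Ts_k\ge\gamma_v\Delta_k. \tag{2.6}$$

**Definition 2.1** (o-pair). *We call $(\alpha,s_k)$ an o-pair if (2.6) holds, $x_k+\alpha s_k$ is acceptable to $\mathcal F_k$, and*

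$$f(x_k+\alpha s_k)\le f_k+\gamma_f\alpha g_k^Ts_k. \tag{2.7}$$

**Definition 2.2** (v-pair). *We call $(\alpha,s_k)$ a v-pair if (2.6) fails, $x_k+\alpha s_k$ is acceptable to $\mathcal F_k$, and*

$$v(x_k+\alpha s_k)\le\bar v_k(\alpha)\quad\text{or}\quad f(x_k+\alpha s_k)\le\bar f_k. \tag{2.8}$$

*The v-pair is* reducing *if $x_k$ is safe and the first inequality in (2.8) holds.*

### 2.4. The complete algorithm

The point $z_k$ is the most recent safe iterate, $u_k$ is a ceiling on the objective at unsafe iterates, and $\omega_k$ limits the accelerator step. The quantities $\mathcal F_k$, $u_k$, and $\omega_k$ carry over to the next iteration unless they are changed explicitly.

---

**Algorithm 1.** A filter SQP method with one stored point.

Input $x_0$ and a filter $\mathcal F_0$ for which $x_0$ is safe. Choose $\{\gamma_r,\xi\}\subset(0,1)$ and $0<\omega_0\le\delta_{\max}$, and set $u_0\leftarrow\infty$. For $k=0,1,2,\dots$:

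1. Set $z_k\leftarrow x_k$ if $x_k$ is safe, and $z_k\leftarrow z_{k-1}$ otherwise.
2. Compute $s_k^s$. If $v_k>0=\Delta_k$, stop at an infeasible stationary point.
3. Choose $B_k$ and solve (2.1). If $\chi_k=0$, stop at a KKT point.
4. (*a-iteration*) If $x_k^a$ is defined, $v(x_k^a)\le\tau_k$, and $\max\{\|x_k^a-x_k\|,\sqrt{\chi_k}\}\le\omega_k$, set $x_{k+1}\leftarrow x_k^a$ and $\omega_{k+1}\leftarrow\omega_k/2$, and end the iteration.
5. Otherwise try $\alpha=\xi^j\min\{1,\delta_{\max}/\|s_k\|\}$ for $j=0,1,\dots$ until one of the following cases applies. Set $\alpha_k\leftarrow\alpha$ and carry out the first case that does.
   - (*r-iteration*) If $x_k$ is unsafe and $\alpha\chi_k<\gamma_rv_k$, set $x_{k+1}\leftarrow z_k$ and $u_{k+1}\leftarrow\bar f_k$, and add the corner $(\tau_k,\bar f_k)$.
   - (*o-iteration*) If $(\alpha,s_k)$ is an o-pair, set $x_{k+1}\leftarrow x_k+\alpha s_k$.
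   - (*v-iteration*) If $(\alpha,s_k)$ is a v-pair, set $x_{k+1}\leftarrow x_k+\alpha s_k$. Add the corner $(\bar v_k(\alpha),\min\{\bar f_k,u_k\})$ if the pair is reducing, and the corner $(\max\{\bar v_k(\alpha),\tau_k\},\bar f_k)$ if it is not.

---

A typical initial filter is $\{(\bar v,-\infty)\}$ with $\bar v>v(x_0)$. In a v-iteration we abbreviate $\bar v_k(\alpha_k)$ to $\bar v_k$.

**Lemma 2.3.** *Every line search in Algorithm 1 is finite, and the following hold for every $k$.*

(i) *The threshold $\tau_k$ is positive. It changes only in a reducing v-iteration, and then $\tau_{k+1}=\bar v_k\in[(1-\eta)v_k,v_k)$.*

(ii) *The point $z_k$ is safe for $\mathcal F_k$, and $x_k$ is acceptable to $\mathcal F_k$.*

(iii) *If $x_k$ is unsafe, then $f_k\le u_k$. Moreover, $u_{k+1}\le u_k$.*

*Proof.* We use induction on $k$. Suppose that step 5 is reached. If $v_k=0$, then $s_k\ne0$, and (2.3) gives $g_k^Ts_k<0$, so (2.6) holds. If $v_k>0$, then $\Delta_k>0$, and (2.3) shows that $s_k\neq0$ and that $v(x_k+\alpha s_k)\le\bar v_k(\alpha)$ for small $\alpha$.

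In either case, if $x_k$ is safe, then so is $x_k+\alpha s_k$ for small $\alpha$. Also, (2.6) implies $g_k^Ts_k<0$, and hence (2.7) for small $\alpha$. The line search from a safe iterate is therefore finite. From an unsafe iterate it is finite because of the test for an r-iteration.

A v-iteration has $v_k>0$ and $(1-\eta)v_k\le\bar v_k<v_k$. If it is reducing, then $\bar v_k<\tau_k$, so $\tau_{k+1}=\bar v_k$ and $x_{k+1}$ is safe. Every other added corner has first component at least $\tau_k$. This proves (i) and the safety of $z_{k+1}$. The point $x_{k+1}$ is acceptable to a newly added corner either because it is safe or by (2.8), which completes (ii).

For (iii), the updates ensure that, whenever $u_k<\infty$, the filter $\mathcal F_k$ has a corner $(\tau_k,\bar f)$ with $\bar f\le u_k$. An unsafe acceptable point thus has objective value at most $u_k$. In particular, an r-iteration gives $u_{k+1}=\bar f_k<f_k\le u_k$. ∎

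## 3. Global convergence

The analysis uses two assumptions.

*Assumption* 3.1. The iterates lie in a compact set $\mathcal X$.

*Assumption* 3.2. There are constants $0<\lambda_{\min}\le\lambda_{\max}$ with $\lambda_{\min}I\preceq B_k\preceq\lambda_{\max}I$ for all $k$.

Assumption 3.1 is automatic if $v$ has bounded level sets and $\mathcal F_0$ contains an upper bound on the violation. Let $f_{\min}\le f\le f_{\max}$ and $v\le v_{\max}$ on $\mathcal X$, with $v_{\max}>0$. Since $q_k(s_k)\le q_k(s_k^s)$ and $\|s_k^s\|_\infty\le\delta$, the directions $s_k$ are bounded. By (2.3) and Taylor's theorem, there is an $L>0$ such that, for $\alpha\in[0,1]$,

$$f(x_k+\alpha s_k)\le f_k+\alpha g_k^Ts_k+L\alpha^2\chi_k,\qquad v(x_k+\alpha s_k)\le v_k-\alpha\Delta_k+L\alpha^2\chi_k. \tag{3.1}$$

We first describe the search direction away from degenerate points.

**Lemma 3.1.** *The degenerate points form a closed set. Let Assumptions 3.1 and 3.2 hold, and let $\mathcal K\subseteq\mathcal X$ be compact and contain no degenerate point. Then there are $\kappa\in(0,1]$ and $Y>0$ such that*

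$$\Delta_k\ge\kappa v_k\quad\text{and}\quad g_k^Ts_k\le Yv_k-\lambda_{\min}\|s_k\|^2 \tag{3.2}$$

*whenever $x_k\in\mathcal K$. In addition, $\|y_k\|_1\le Y$ if $x_k\in\mathcal K$ and $v_k$ is sufficiently small.*

*Proof.* Let $\hat x$ be feasible and satisfy the MFCQ. There are $\sigma>0$, a vector $d$ with $\|d\|_\infty\le\delta$, and an open neighborhood of $\hat x$ on which $c(x)+J(x)d\ge\sigma\mathbf 1$. On this neighborhood $\Delta=v$, and no point is degenerate. The set $\{\Delta>0\}$ is also open and free of degenerate points. This proves the first claim.

If $x_k$ lies in the neighborhood above, then $w_k=0$. Since $s_k$ minimizes the Lagrangian of (2.1),

$$q_k(s_k)\le q_k(d)-y_k^T(c_k+J_kd)\le q_k(d)-\sigma\|y_k\|_1 .$$

This bounds $y_k$, and (3.2) follows from (2.3). Finitely many such neighborhoods cover the feasible points of $\mathcal K$. The rest of $\mathcal K$ is compact, and on it $\Delta$ and $v$ are bounded away from zero. There (3.2) holds for suitable constants because $v_k$, $g_k$, and $s_k$ are bounded. ∎

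In the next three lemmas, $N$ iterations have been completed. The symbols $C$ and $\kappa_i$ denote positive constants that may depend on the problem, $\mathcal X$, $\tau_0$, the parameters, $\lambda_{\min}$, $\lambda_{\max}$, $\kappa$, and $Y$. They do not depend on $k$, $N$, or $\varepsilon$. The value of $C$ may change between occurrences.

**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let (3.2) hold for all $k<N$. Then:*

(i) *For $k<N$, we have $-g_k^Ts_k\ge\kappa_1\chi_k$ if (2.6) holds, and $v_k\ge\kappa_1\chi_k$ if it fails.*

(ii) *For $k\le N$, we have $\tau_k\ge\min\{\tau_0,\ (1-\eta)\kappa_1\min_{i<k}\chi_i\}$.*

(iii) *Every o- or v-iteration $k<N$ has $\alpha_k\chi_k\ge\kappa_2\min\{\chi_k,\tau_k\}$. Every reducing one has $\alpha_k\ge\kappa_2$.*

*Proof.* Put $D:=-g_k^Ts_k$, so that $\lambda_{\min}\|s_k\|^2\le D+Yv_k$. If (2.6) holds, then $v_k\le D/(\gamma_v\kappa)$, and hence $\chi_k\le CD$. If it fails, then $D<\gamma_vv_k$, and hence $\chi_k\le Cv_k$. This proves (i). Part (ii) follows from (i) and Lemma 2.3(i).

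For (iii), an o- or v-iteration from an unsafe iterate has $\alpha_k\chi_k\ge\gamma_rv_k>\gamma_r\tau_k$. Now let $x_k$ be safe.

Suppose that (2.6) holds. By (3.1) and (i), condition (2.7) holds for $\alpha\le(1-\gamma_f)\kappa_1/L$. The trial point is safe when $\alpha\chi_k\le\kappa\tau_k/L$, because then

$$v(x_k+\alpha s_k)\le(1-\alpha\kappa)\tau_k+L\alpha^2\chi_k\le\tau_k .$$

Suppose instead that (2.6) fails. Then $\Delta_k\ge\kappa\kappa_1\chi_k$, and (3.1) shows that every $\alpha\in(0,1]$ with $\alpha\le(1-\eta)\kappa\kappa_1/L$ gives a reducing v-pair.

The first trial value of $\alpha$ is bounded away from zero, and backtracking loses at most a factor $\xi$. This proves (iii). ∎

A v-iteration may raise the objective, so we must bound the total effect of these iterations. Define

$$\Lambda(\varepsilon):=\begin{cases}1&\text{if }\theta<1,\\ \log(1/\varepsilon)&\text{if }\theta=1.\end{cases}$$

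**Lemma 3.3.** *In addition to the hypotheses of Lemma 3.2, let $\varepsilon\in(0,\frac12]$ and $\chi_k>\varepsilon^2$ for all $k<N$. Let $\mathcal V$ be the set of v-iterations $k<N$ that are reducing or start from an unsafe iterate. Then*

$$\sum_{k\in\mathcal V}\alpha_kv_k\le C\Lambda(\varepsilon).$$

*Proof.* Lemma 3.2(ii) gives $\tau_N\ge\varepsilon^2/C$. We divide $\mathcal V$ into three parts.

*Case* 1: *reducing iterations.* These satisfy $v_k\le\tau_k$ and $\tau_{k+1}\le\nu v_k$, where $\nu:=1-\eta\kappa\min\{\kappa_2,1\}\in(0,1)$. Thus the threshold is at most $\nu^jv_{\max}$ after $j\ge1$ of them. There are consequently at most $C\log(1/\varepsilon)$ of them, and their values $v_k$ sum to at most $v_{\max}/(1-\nu)$.

*Case* 2: *$x_k$ is unsafe and $\bar v_k\ge\tau_k$.* The corner $(\bar v_k,\bar f_k)$ is added. Consider the rectangle $(\bar v_k,v_k)\times(\bar f_k,f_k)$ in the $(v,f)$-plane. Its elements are acceptable to $\mathcal F_k$, since they lie componentwise below $(v_k,f_k)$. They are not acceptable to $\mathcal F_{k+1}$. These rectangles are therefore disjoint, and they lie in

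$$[\tau_N,v_{\max}]\times[f_{\min}-\gamma v_{\max}^\theta,\ f_{\max}].$$

The integral of $v^{-\theta}$ over this set is at most $C\Lambda(\varepsilon)$. Its integral over the $k$th rectangle is at least $\eta\gamma\alpha_k\Delta_k\ge\eta\gamma\kappa\alpha_kv_k$. This gives the required bound for Case 2.

*Case* 3: *$x_k$ is unsafe and $\bar v_k<\tau_k$.* The corner $(\tau_k,\bar f_k)$ is added. Group these iterations by the number $j$ of reducing iterations that precede them. If $k<k'$ belong to one group, then $v_{k'}>\tau_{k'}=\tau_k$, so acceptability forces $f_{k'}\le f_k-\gamma v_k^\theta$. Hence $\sum v_k^\theta\le C$ within each group.

Since $(1-\eta)v_k\le\bar v_k<\tau_k$ and $v_k\le v_{\max}$, the members of group $j$ have $v_k\le\nu^jv_{\max}/(1-\eta)$. Therefore $\sum v_k\le C\nu^{j(1-\theta)}$ within group $j$. There are at most $C\log(1/\varepsilon)$ groups, and summing over them gives $C\Lambda(\varepsilon)$. ∎

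We can now count all iterations, including those whose work is discarded by a return.

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, $N\le C\Lambda(\varepsilon)\varepsilon^{-2}$.*

*Proof.* By Lemma 3.2, $\tau_k\ge\varepsilon^2/C$ for $k\le N$, and every o- or v-iteration has $\alpha_k\chi_k\ge\varepsilon^2/C$. We also use $v_k^\theta\ge v_{\max}^{\theta-1}v_k$.

For $k\in\mathcal V$, Lemma 3.2(i), (3.1), and (3.2) give

$$\alpha_kv_k\ge\varepsilon^2/C,\qquad f_{k+1}-f_k\le(Y+L/\kappa_1)\alpha_kv_k .$$

By Lemma 3.3, $|\mathcal V|\le C\Lambda(\varepsilon)\varepsilon^{-2}$, and the increases in $f$ over $\mathcal V$ total at most $C\Lambda(\varepsilon)$.

An a-iteration requires $\omega_k>\varepsilon$ and halves $\omega_k$, so there are at most $C\log(1/\varepsilon)$ of them. Their step lengths total at most $2\omega_0$, so their increases in $f$ total at most $C$.

Let $\mathcal D$ consist of the o-iterations and the v-iterations outside $\mathcal V$. The former satisfy (2.7), and the latter satisfy $f_{k+1}\le\bar f_k$. Hence, by Lemma 3.2(i),

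$$f_k-f_{k+1}\ge\varepsilon^2/C\quad\text{for }k\in\mathcal D. \tag{3.3}$$

Let $r_1<\dots<r_l$ be the r-iterations, and let $p_j$ be the last index before $r_j$ at which the iterate is safe. Then $x_{r_j+1}=x_{p_j}$, and $p_j>r_{j-1}$ for $j\ge2$. Lemma 2.3(iii) gives

$$f_i\le f_{r_{j-1}}-\gamma v_{r_{j-1}}^\theta\le f_{r_{j-1}}-\varepsilon^2/C\qquad\text{for }p_j<i\le r_j,\ \ j\ge2. \tag{3.4}$$

Taking $i=r_j$ shows that $l\le C\varepsilon^{-2}$. Taking $i=p_j+1$ and telescoping shows that

$$\sum_{j=1}^l(f_{p_j+1}-f_{r_j})\le f_{\max}-f_{\min}.$$

Let $\mathcal N$ be $\{0,\dots,N-1\}$ with all $p_j$ and $r_j$ removed. Since $f_{r_j+1}=f_{p_j}$,

$$\sum_{k\in\mathcal N}(f_k-f_{k+1})=f_0-f_N+\sum_{j=1}^l(f_{p_j+1}-f_{r_j})\le2(f_{\max}-f_{\min}).$$

Every index in $\mathcal N$ belongs to $\mathcal D$, belongs to $\mathcal V$, or is an a-iteration. The bounds on the increases in $f$, together with (3.3), now give $|\mathcal D\cap\mathcal N|\le C\Lambda(\varepsilon)\varepsilon^{-2}$. Adding $2l$, $|\mathcal V|$, and the number of a-iterations completes the proof. ∎

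Both main results of this section follow from this count.

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold. Then one of the following occurs.*

(i) *Algorithm 1 stops at a KKT point or an infeasible stationary point.*

(ii) *The iterates have a degenerate limit point.*

(iii) *Condition (3.2) holds for all $k$ with fixed constants, and $\liminf_k\chi_k=0$. Every limit point of a subsequence along which $\chi_k\to0$ is a KKT point.*

*Proof.* Suppose that neither (i) nor (ii) occurs. The degenerate points form a closed set, so only finitely many iterates are degenerate. The closure of some tail of $\{x_k\}$ is thus a compact set without degenerate points, and Lemma 3.1 gives (3.2) on that tail.

Each of the finitely many earlier iterates either has $v_k=0$, in which case (3.2) follows from (2.3), or has $v_k\ge\Delta_k>0$. After adjusting $\kappa$ and $Y$, condition (3.2) therefore holds for all $k$.

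Lemma 3.4 shows that $\inf_k\chi_k=0$. Each $\chi_k$ is positive, so $\liminf_k\chi_k=0$. Along a subsequence with $\chi_k\to0$, the multipliers are bounded by Lemma 3.1, and (2.4) gives the last claim. ∎

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\mathcal X$ contains no degenerate point. There is a constant $C$ such that, for every $\varepsilon\in(0,\frac12]$, Algorithm 1 reaches an iterate with*

$$v(x_k)\le\varepsilon^2\quad\text{and}\quad\|F_{\rm KKT}(x_k,y_k)\|_\infty\le C\varepsilon$$

*within $C\varepsilon^{-2}$ iterations if $\theta<1$, and within $C\varepsilon^{-2}\log(1/\varepsilon)$ iterations if $\theta=1$. Each of these iterations uses at most $C\log(1/\varepsilon)$ evaluations of $f$ and $c$.*

*Proof.* The algorithm cannot stop in step 2. Lemma 3.1 with $\mathcal K=\mathcal X$ and Lemma 3.4 bound the first index with $\chi_k\le\varepsilon^2$, and (2.4) bounds the residual there. Before that index, every line search ends with $\alpha_k\ge\varepsilon^2/C$. For o- and v-iterations this follows from Lemma 3.2. For r-iterations it follows from their defining test and $v_k>\tau_k\ge\varepsilon^2/C$. ∎

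## 4. Local convergence

For the rate of convergence we add the following assumption.

*Assumption* 4.1. Algorithm 1 generates infinitely many iterates. Every stationary limit point $x_*$ is a KKT point whose multiplier $y_*$ and active set $\mathcal A_*$ satisfy:

(i) $[J(x_*)]_{\mathcal A_*}$ has full row rank;

(ii) $[y_*]_{\mathcal A_*}>0$;

(iii) $H(x_*,y_*)$ is positive definite on the null space of $[J(x_*)]_{\mathcal A_*}$.

The next lemma collects standard estimates near such a point.

**Lemma 4.1.** *Let Assumption 3.2 hold, let $x_*$ be a KKT point satisfying (i)–(iii), and put $E_k:=\|x_k-x_*\|$. For $x_k$ in a neighborhood of $x_*$, the point $x_k^a$ is defined and*

$$E_k/C\le\|s_k\|\le CE_k,\qquad\|x_k^a-x_*\|=o(E_k),\qquad v(x_k^a)=O(E_k^3).$$

*If the second derivatives of $f$ and $c$ are Lipschitz continuous near $x_*$, then $\|x_k^a-x_*\|=O(E_k^2)$.*

*Proof.* Write $\mathcal A=\mathcal A_*$ and

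$$G(x,y_{\mathcal A}):=\big(g(x)-[J(x)]_{\mathcal A}^Ty_{\mathcal A},\ [c(x)]_{\mathcal A}\big).$$

The MFCQ holds at $x_*$, so $w_k=0$ near $x_*$. By (i) and Assumption 3.2, the linear system

$$B_ks-[J_k]_{\mathcal A}^Ty_{\mathcal A}=-g_k,\qquad[J_k]_{\mathcal A}s=-[c_k]_{\mathcal A}$$

has a uniformly bounded inverse. In the unknowns $(s,y_{\mathcal A}-[y_*]_{\mathcal A})$, its right-hand side is $-G(x_k,[y_*]_{\mathcal A})=O(E_k)$. By (ii), its solution has $y_{\mathcal A}>0$, and it satisfies the remaining linearized constraints strictly. It is therefore the solution of (2.1). The active set of (2.1) is $\mathcal A$, and

$$\|s_k\|+\|y_k-y_*\|=O(E_k).$$

By (i) and (iii), the Jacobian of $G$ is nonsingular at $(x_*,[y_*]_{\mathcal A})$. Hence $E_k\le C\|G(x_k,[y_k]_{\mathcal A})\|\le C\|s_k\|$.

The first system in (2.5) defines the Newton step for $G$ from $(x_k,[y_k]_{\mathcal A})$. So $\|x_k+s_k^a-x_*\|$ is $o(E_k)$, and it is $O(E_k^2)$ in the Lipschitz case. Moreover, $[c(x_k+s_k^a)]_{\mathcal A}=O(E_k^2)$, which gives $s_k^c=O(E_k^2)$ and

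$$[c(x_k^a)]_{\mathcal A}=[c(x_k+s_k^a)+J_ks_k^c]_{\mathcal A}+O(E_k\|s_k^c\|)=O(E_k^3).$$

The other constraints hold strictly at $x_k^a$. ∎

**Theorem 4.2.** *Let Assumptions 3.1, 3.2, and 4.1 hold. Then all sufficiently late iterations are a-iterations, and $\{x_k\}$ converges Q-superlinearly to a local minimizer $x_*$ of (1.1). The convergence is Q-quadratic if the second derivatives of $f$ and $c$ are Lipschitz continuous near $x_*$.*

*Proof.* No limit point is degenerate, so case (iii) of Theorem 3.5 occurs. The compact set

$$\Omega:=\bigcap_{t>0}\operatorname{cl}\{x_k:\chi_k\le t\}$$

consists of KKT limit points. It is covered by finitely many open neighborhoods from Lemma 4.1, and every iterate with sufficiently small $\chi_k$ lies in one of them. Since $E_k\le C\sqrt{\chi_k}$ there, we have, as $\chi_k\to0$,

$$\|x_k^a-x_k\|=O(\chi_k^{1/2}),\qquad v(x_k^a)=O(\chi_k^{3/2}). \tag{4.1}$$

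If such a $k$ is an a-iteration, then Lemma 4.1 applied at $x_{k+1}$ also gives

$$\chi_{k+1}\le C\|x_k^a-x_*\|^2+v(x_k^a)=o(\chi_k). \tag{4.2}$$

Fix a small $t>0$, and call $k$ *good* if $\chi_k=\min_{i\le k}\chi_i$ and $\chi_k\le t\omega_k^2$. At a good index, $\chi_k\le t\omega_0^2$ is small, and Lemma 3.2(ii) gives $\tau_k\ge(1-\eta)\kappa_1\chi_k$. If $t$ is small enough, (4.1) shows that $k$ is an a-iteration. Then (4.2) gives $\chi_{k+1}\le\chi_k/4$, so $k+1$ is good too.

It remains to find one good index. We claim that $\inf_k\chi_k/\omega_k^2=0$. If there are finitely many a-iterations, then $\omega_k$ is eventually constant and the claim follows from Theorem 3.5. If there are infinitely many, then $\chi_k\le\omega_k^2\to0$ along them, and (4.2) gives $\chi_{k+1}=o(\omega_{k+1}^2)$.

Choose $k$ with $\chi_k\le t\omega_k^2$, and let $i\le k$ minimize $\chi_i$. Since $\omega_i\ge\omega_k$, the index $i$ is good. All iterations from $i$ on are a-iterations, and Lemma 4.1 gives the convergence and its rate. ∎

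## 5. The necessity of a safe point

We now show that the stored point in Algorithm 1 cannot be replaced by a better choice of bounded steps. Section 5.1 treats arbitrary methods, and section 5.2 gives explicit examples.

### 5.1. A characterization

Let $X$ be the finite nonempty set of points at which a method has evaluated the problem so far, and let $\mathcal F$ be its current filter. Two problems *agree near $X$* if their functions coincide on a neighborhood of $X$. The evaluations made so far cannot distinguish such problems, whatever the order of the derivatives used.

**Definition 5.1** (continuation). *Let $R>0$. A finite or infinite sequence is an* $R$-continuation *of $(X,\mathcal F)$ if each member is acceptable to $\mathcal F$ and lies within distance $R$ of $X$ or of an earlier member. It* succeeds *if one of its members or limit points is stationary.*

Nothing is assumed about how the members are found. The definition covers line searches and trust regions with bounded steps. It also covers any bounded number of bounded corrections or watchdog steps between acceptable points.

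We need a standard fact about moving points by diffeomorphisms (compare the homogeneity lemma in [16]).

**Lemma 5.2.** *Let $U\subseteq\mathbb R^n$ be open and connected, with $n\ge2$, and let $p_1,\dots,p_l,p_1',\dots,p_l'$ be distinct points of $U$. There is a $C^\infty$ diffeomorphism $\Psi$ of $\mathbb R^n$ that is the identity outside a compact subset of $U$ and satisfies $\Psi(x)=x-p_i+p_i'$ near each $p_i$.*

*Proof.* Let $p(t)$, $t\in[0,1]$, be a smooth path. Let $\zeta$ be a smooth function that equals one near the origin and is supported in a small ball. The time-one map of

$$\dot x=\zeta(x-p(t))\,\dot p(t)$$

is a diffeomorphism that is the identity away from the path. It is a translation near $p(0)$, because $p(t)+h$ is a solution for every small $h$.

Use such maps to move the points one at a time, along paths in $U$ that avoid the current positions of the others. These paths exist because $U$ remains connected when finitely many points are removed. ∎

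**Theorem 5.3.** *Let $n\ge2$, let (1.1) be regular, and let $X^s$ be the set of points of $X$ that are safe for $\mathcal F$. Let $R>0$ and $\rho>0$.*

(i) *Let $\Gamma:=\{z+tu:z\in X^s,\ t\ge0\}$, where $u$ is any unit vector for which $\Gamma$ misses $X\setminus X^s$. There is a regular problem that agrees with (1.1) near $X$ and on which every successful $R$-continuation has a member within distance $\rho$ of $\Gamma$. In particular, no $R$-continuation succeeds on this problem if $X^s=\emptyset$.*

(ii) *There is a problem, not necessarily regular, that agrees with (1.1) near $X$ and on which every successful $R$-continuation has a member within distance $\rho$ of $X^s$.*

*In both cases, a continuation without such a member stays within distance $\rho$ of $X$.*

*Proof.* Let $(\tau,\bar f)\in\mathcal F$ be a corner with $\tau=\tau(\mathcal F)$, and put $U:=\{x:v(x)>\tau\}$. We may decrease $\rho$ so that the closed balls of radius $\rho$ about the points of $X\setminus X^s$ lie in $U$ and, for part (i), miss $\Gamma$.

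Let $\mathcal B$ be a closed ball containing all points within distance $R+\rho$ of $X$. For $r>0$, let $h_r:\mathbb R^n\to[0,1]$ be a smooth function that is zero where $\operatorname{dist}(x,X)\le r/2$ and one where $\operatorname{dist}(x,X)\ge r$. In both parts, the new objective is $\tilde f:=f+Th_{\rho/4}$. We take $T$ so large that

$$\tilde f(x)>\bar f\quad\text{if }x\in\mathcal B\text{ and }\operatorname{dist}(x,X)\ge\rho/4. \tag{5.1}$$

*Part* (i). We first show that $U$ is connected. On a bounded component of $U$, the function $v$ would attain a positive local maximum. This is impossible, because $v$ increases along $-d$ for the vector $d$ in (1.2). Every unbounded component meets the exterior of a large ball, which lies in $U$ and is connected since $n\ge2$. So $U$ has only one component.

Put $b:=-t_0u$, with $t_0$ so large that $\mathcal B+b$ lies in $U$ and is disjoint from $\mathcal B$. Let $\zeta$ be a smooth function that equals one near $X^s$ and is supported in the open $\rho$-neighborhood of $X^s$. Let $\Psi_1$ be the time-one map of

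$$\dot x=-\zeta\big(x-(1-t)b\big)\,b .$$

Then $\Psi_1(x+b)=x$ for $x$ near $X^s$, and $\Psi_1(x+b)=x+b$ if $\operatorname{dist}(x,\Gamma)\ge\rho$. When $X^s$ is empty, $\Psi_1$ is the identity.

By Lemma 5.2, there is a diffeomorphism $\Psi_2$ that is the identity outside a compact subset of $U$ and satisfies $\Psi_2(x+b)=x$ for $x$ near $X\setminus X^s$. It maps $U$ onto $U$. It is the identity near $X^s$, since $X^s\cap U=\emptyset$. Define

$$\Phi(x):=\Psi_2(\Psi_1(x+b)),\qquad\tilde c:=c\circ\Phi .$$

The map $\Phi$ is the identity near $X$, so $(\tilde f,\tilde c)$ agrees with (1.1) near $X$. It is a translation outside a compact set, so the new violation $\tilde v=v\circ\Phi$ tends to infinity with $\|x\|$. Condition (1.2) is preserved by the chain rule. Thus the new problem is regular.

If $x\in\mathcal B$ and $\operatorname{dist}(x,\Gamma)\ge\rho$, then $\Phi(x)=\Psi_2(x+b)\in U$, that is, $\tilde v(x)>\tau$. If such an $x$ is acceptable, then $\tilde f(x)\le\bar f$, and (5.1) gives $\operatorname{dist}(x,X)<\rho/4$.

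Now consider an $R$-continuation that stays at distance at least $\rho$ from $\Gamma$. By induction, each member lies in $\mathcal B$, and hence lies within $\rho/4$ of $X$ and has $\tilde v>\tau$. Its members and limit points are therefore infeasible. On a regular problem, no such point is stationary.

*Part* (ii). Put $\tilde c:=c-T'h_\rho\mathbf 1$, so that $\tilde v\ge v$. Take $T'>0$ so large that $\tilde v(x)>\tau$ whenever $x\in\mathcal B$ and $\operatorname{dist}(x,X)\ge\rho$. By the choice of $\rho$, we then have $\tilde v(x)>\tau$ for all $x\in\mathcal B$ with $\operatorname{dist}(x,X^s)\ge\rho$.

The same induction confines a continuation that stays at distance at least $\rho$ from $X^s$ to the closed balls of radius $\rho/4$ about $X\setminus X^s$. These balls are infeasible, and $\tilde c=c$ near them. Since (1.1) is regular, they contain no stationary point. ∎

Together with section 3, this gives the characterization announced in the title.

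**Theorem 5.4.** *Let $n\ge2$, let (1.1) be regular, let $X$ be finite and nonempty, let $\mathcal F$ be a filter, and let $R>0$. The following are equivalent.*

(a) *Some point of $X$ is safe for $\mathcal F$.*

(b) *Every regular problem that agrees with (1.1) near $X$ has a successful $R$-continuation of $(X,\mathcal F)$.*

*When they hold, Algorithm 1 produces such a continuation on each of these problems.*

*Proof.* Theorem 5.3(i) shows that (b) implies (a). If (a) holds, start Algorithm 1 at the safe point with $B_k=I$, $\delta_{\max}=R$, and $\mathcal F_0=\mathcal F\cup\{(\bar v,-\infty)\}$ for any $\bar v\ge\tau(\mathcal F)$. Its iterates form an $R$-continuation by Lemma 2.3. They are bounded because their violation is at most $\bar v$, and so the continuation succeeds by Theorem 3.5. ∎

We next state the consequence for methods. Consider a deterministic method that evaluates $f$, $c$, and their derivatives at finitely many points per iteration, including its iterates. Call it *restoration-free* if

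- it never deletes a corner;
- each new iterate is acceptable to its current filter; and
- each new iterate lies within a fixed distance $R$ of an earlier iterate.

Say that it *converges* on a problem if it stops at, or accumulates at, a stationary point.

**Corollary 5.5.** *Consider a restoration-free method running on a regular problem in $n\ge2$ variables.*

(i) *If the method converges on every regular problem in $n$ variables, then at every moment at which it has a filter, one of the points evaluated so far is safe.*

(ii) *Suppose that the method converges on every problem in $n$ variables on which its iterates are bounded, and that its current iterate is unsafe. Then, for every $\rho>0$, there is a problem with the same history on which a later iterate lies within $\rho$ of a previously evaluated safe point.*

*Proof.* On a problem that agrees with the given one near $X$, the method reproduces its history, and its later iterates form an $R$-continuation. Apply Theorem 5.3. In each case the current iterate of a supposed counterexample is unsafe, and hence not stationary. ∎

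Thus a globally convergent restoration-free method has two options. It can keep all of its iterates safe, as a funnel method does. Otherwise it must be prepared to go back to an earlier safe point, as Algorithm 1 does. The proof uses only that one quadrant $\{v>\tau,\ f>\bar f\}$ stays forbidden, so it also applies to the slanting envelope of [8].

The usual filter update violates Corollary 5.5(i). Consider the regular problem

$$\underset{(x,x')\in\mathbb R^2}{\text{minimize}}\ -x^2\quad\text{subject to}\quad 1\le e^x\le2,\quad x\ge-3,\quad (x')^2\le1 .$$

From $(-2,0)$ with $B_0=I$, the SQP step is $(e^2-1,0)$, which is an ascent direction for $f$. It nevertheless changes $(v,f)$ from about $(0.86,-4)$ to about $(78.6,-19.3)$. The usual rule accepts this step for its objective value and enters the starting point in the filter. Neither evaluated point is then safe. No restoration-free method that begins in this way converges on all regular problems, whatever it does afterwards.

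### 5.2. Two explicit examples

The problems in Theorem 5.3 are built for a given history and may have large derivatives. The same obstruction occurs on elementary problems. Our first example is

$$\underset{x\in\mathbb R}{\text{minimize}}\ -x^2\quad\text{subject to}\quad e^x-1\ge0,\quad 2-e^x\ge0, \tag{5.2}$$

which satisfies (1.2) everywhere and has consistent linearized constraints at every point.

**Proposition 5.6.** *Let $M\ge1$ and $x_0=-a$, where $a\ge2M+2$. For every $B_0>0$, the SQP step for (5.2) at $x_0$ is an ascent direction for $f$ and leads to a point $x_1$ with $f_1\le f_0-v_0$.*

*Suppose that a method accepts $x_1$ and thereafter accepts no point with $v\ge v_0$ and $f\ge f_0$. Suppose also that it reaches each later accepted point from an accepted point other than $x_0$ by at most $M$ steps, each satisfying $\ell^v(s;x)\le v(x)$ at the point $x$ from which it is taken. Then every accepted point after $x_0$ exceeds $a$, and so has violation greater than $e^a-2$.*

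*Proof.* The linearized constraints at $x_0$ read $e^a-1\le s\le2e^a-1$, and $g_0=2a>0$. The step is therefore $e^a-1$, and $x_1=e^a-1-a\ge a+1$. Since $v_0<1$, the first claim follows.

Every $x\in[\log3,a]$ has $v(x)\ge1>v_0$ and $f(x)\ge f_0$, so no such point is accepted. At $x\ge\log3$, the inequality $\ell^v(s;x)\le v(x)$ implies $1-e^x(1+s)\le e^x-2$, and hence $s>-2$. Thus at most $M$ steps from a point exceeding $a$ stay above $a-2M\ge2>\log3$. The result follows by induction. ∎

The second example is convex and concerns modFiSQO, that is, [11, Algorithm 1] with b-pairs disabled. We use the following features of that method, whose parameters $\eta_v,\beta,\gamma,\gamma_v$ lie in $(0,1)$.

- If the linearized constraints have a solution of length at most $\delta_{\min}$, the search direction solves (2.1) with $w_k=0$. The accelerator adds a minimizer of the exact quadratic model, within a trust region, over the null space of the active linearized constraints.
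- In that case, a step with $-g_k^Ts_k<\gamma_vv_k$ is accepted if it is acceptable to the filter augmented by $x_k$. A unit step of this kind adds the corner $(\max\{1-\eta_v,\beta\}v_k,\ f_k-\hat\gamma v_k)$, where $\hat\gamma:=\gamma\min\{1-\eta_v,\beta\}$.
- Any other step is accepted if it is acceptable to the filter and attains a fixed fraction of the Cauchy decrease of the exact quadratic model.
- Each successful iterate is acceptable, and is reached from the preceding successful iterate by at most $M:=\mathit{max\_fails}+1$ steps. Unsuccessful iterates are also at most $M$ steps from the preceding successful one.

**Theorem 5.7.** *Choose any parameters for modFiSQO with $\delta_{\min}\ge1$, such as those in [11, Table 1], and any value of $\mathit{max\_fails}$. Let $b\ge\max\{100,\ 3/\gamma_v,\ 5(M+2)\}$, and consider the strongly convex problem*

$$\underset{x\in\mathbb R}{\text{minimize}}\ \ \hat\gamma\,(1-x/b)^2\quad\text{subject to}\quad x+\log b\ge0,\quad 2-e^x\ge0. \tag{5.3}$$

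*Let $x_0=-\log b-t$ with $t\in(0.6,1)$. Let $B_0=1$, let $B_1=2\hat\gamma/b^2$, and let the later $B_k>0$ be arbitrary. Then every iterate $x_k$ of modFiSQO with $k\ge2$ satisfies $x_k>2$ and $v(x_k)>5$, although the only stationary point of (5.3) is its solution $\log2$.*

The value $B_1$ is both the exact Hessian of the Lagrangian at $x_1$ and the secant update of $B_0$.

*Proof.* Problem (5.3) is regular, and its objective decreases strictly on the feasible interval $[-\log b,\log2]$. This gives the last claim.

At $x_0$ we have $v_0=t$ and $b<b-x_0\le1.1b$. Hence $|g_0|\le2.2\hat\gamma/b<\min\{t,\gamma_v\}$. The search direction is $s_0=t$. The first constraint is active, so the accelerator adds nothing. Since $-g_0s_0<\gamma_vv_0$ and $x_1=-\log b$ is feasible, the step is accepted. The added corner $(\bar v,\bar f)$ satisfies

$$\bar v<1,\qquad 0<\bar f=f_0-\hat\gamma t<0.61\,\hat\gamma .$$

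Every $x\in[\log3,b/5]$ has $v(x)\ge1$ and $f(x)\ge0.64\,\hat\gamma$. This interval is therefore unacceptable from now on.

At $x_1$ the linearized constraints read $0\le s\le2b-1$. The Newton step $s_1=b+\log b$ for $f$ satisfies them strictly, and again the accelerator adds nothing. This step attains the full decrease of the exact model, and $f(b)=0<\bar f$. So $x_2=b$ is a successful iterate.

At any $x\in[\log3,b]$, the linearized constraints read

$$-x-\log b\le s\le-(1-2e^{-x}),$$

and $g(x)\le0$. For every $B_k>0$, the search direction and the accelerator step both equal $-(1-2e^{-x})\in(-1,0)$. At most $M$ such steps, full or shortened, from a point of $(b/5,b]$ remain in $(2,b]$. An acceptable point of $(2,b]$ lies in $(b/5,b]$. By induction, all successful iterates from $x_2$ on lie in $(b/5,b]$, and all iterates from $x_2$ on exceed $2$. Their violation exceeds $e^2-2>5$. ∎

Here modFiSQO has visited the feasible point $x_1$, but has no rule for returning to it. Theorems 3.5 and 4.2 show that Algorithm 1, with any initial upper bound on the violation and under Assumption 3.2, solves (5.3) finitely or quadratically.

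## 6. Conclusions and discussion

We have characterized when a filter can be used without restoration. For bounded steps on regular problems in at least two variables, convergence through acceptable points can be guaranteed exactly when a safe point is known. Algorithm 1 preserves one such point by a small change in the filter update. Under the assumptions of sections 3 and 4, it obtains the global and local guarantees sought in [10, 11], together with a worst-case iteration bound, and it uses no penalty function. Theorem 5.7 shows that always-feasible subproblems and a watchdog of fixed length are not enough on their own, even for convex problems.

The results have limits. The necessity theorem concerns filters whose forbidden region never shrinks, so it does not cover methods that delete blocking entries. Theorem 3.5 guarantees one stationary limit point, as is usual for filter methods, and says nothing about the others. We have also made no numerical comparison. A return discards work. Lemma 3.4 shows that this does not affect the order of the iteration bound, but whether a return is cheaper in practice than restoration or a penalty mode remains to be tested.
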